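\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\supp}{supp}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}

\title[Exact tests of the separation number]{Exact tests of the separation number in faithful graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how many entries of an $n\times n$ covariance matrix must be read to decide whether the graph of its inverse has separation number at most $k$. The tests of Devroye, Lugosi and Zwiernik give approximate answers and need strong faithfulness, a condition on the ranks of submatrices. We remove both limitations. For connected graphs with a known degree bound $\Delta$, ordinary faithfulness suffices for an exact test that never errs and, with high probability, makes $n^{1+o(1)}$ queries whenever $k\Delta=n^{o(1)}$. Under strong faithfulness we give an exact test with $\cO((k+\Delta/\log\Delta)\,n\log n)$ expected queries. This is optimal up to a factor $\cO(\log n)$ when $k\le\Delta/4$.
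\end{abstract}

\maketitle

\section{Introduction}

A graphical model records which components of a random vector interact directly. For a Gaussian vector with positive definite covariance matrix $\Sigma$, this information is carried by $K=\Sigma^{-1}$. The graph $G$ of the model has vertex set $V=[n]$, and distinct vertices $i,j$ are adjacent when $K_{ij}\ne0$. A missing edge means that two variables are independent given all the others \cite{Lau}. For very large $n$ it is too expensive to read all of $\Sigma$. Lugosi, Truszkowski, Velona and Zwiernik \cite{LTVZ} therefore proposed a model in which entries are requested one at a time. We work in that model and, like earlier authors, assume that $G$ is connected.

\subsection*{Property testing}
Fix $k\ge1$. Following Devroye, Lugosi and Zwiernik \cite{DLZ}, we write $\sn(G)\le k$ if each set $W$ of at least $k+2$ vertices can be cut, by deleting at most $k$ of its vertices, into two nonempty parts of size at most $\frac23|W|$ with no edge between them. They posed the problem of testing
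\begin{equation}\label{eq:test}
H_0:\ \sn(G)\le k\qquad\text{against}\qquad H_1:\ \sn(G)>k,
\end{equation}
and gave two procedures. Let $\Delta$ be the maximum degree and fix the failure probability. Their \emph{marginal descent} concludes that $\sn(G)\le2k$ or that $\sn(G)>\frac23k$, provided it has a ``good run''. Otherwise it is inconclusive. It makes $\cO(n\log n\,(k\Delta+k\log k+\log n))$ queries. Their \emph{conditional descent} concludes that $\sn(G)\le10k\log(n/k)$ or that $\sn(G)>k$, and makes $\cO(nk\log^2n\,(\Delta+k\log k+\log n))$ queries. Exact tests are given there for being a tree and within the class of chordal graphs.

Both procedures need \emph{strong faithfulness}: the rank of $\Sigma_{A,B}$ must equal the size of a smallest set separating $A$ from $B$. So does the algorithm of \cite{LTVZ}, which recovers graphs of bounded treewidth and degree from $\cO(n\log^5n)$ queries. Ordinary \emph{faithfulness} asks only that every conditional independence be explained by a separation in $G$. More recently, Burova, Calvillo, Lugosi and Zwiernik \cite{BCLZ} tested further properties under the promise that $G$ is a tree. We know of no earlier subquadratic test of \eqref{eq:test} for general $k$ under ordinary faithfulness.

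\subsection*{Computational budget}
A query returns one entry of $\Sigma$ exactly, and we count only queries. Our procedures use exhaustive searches over data already obtained, and we make no claim about their running time.

\subsection*{Main contributions}
Our main result solves \eqref{eq:test} with no approximation gap, no condition on the run, and no strong faithfulness.

\begin{thm}[Simplified version of Theorem~\ref{th:main}]
Suppose $\Sigma$ is faithful and $G$ has maximum degree at most a given $\Delta\ge2$. There is a test that always decides \eqref{eq:test} correctly and, with high probability, has query complexity
\[
n\cdot\exp\Big(\cO\big((\log n)^{2/3}(\log(k\Delta\log n))^{1/3}\big)\Big).
\]
\end{thm}

Faithfulness is used only for conditioning sets of size at most $\Delta$. It cannot simply be dropped: if we assume only that $\Sigma$ has no zero entry, then $\Omega(n^2)$ queries are needed even for $\Delta=\cO(k)$ (Proposition~\ref{prop:lower}).

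Under strong faithfulness, an exact answer costs less than the approximate answers above. The degree can also be replaced by a smaller parameter. Let $\beta$ be the least integer $\ge2$ such that, for every $S\subseteq V$, at most $\beta$ components of $G\setminus S$ have neighborhood exactly $S$. Clearly $\beta\le\max\{2,\Delta\}$.

\begin{thm}[Simplified version of Theorem~\ref{th:strong}]
Suppose $\Sigma$ is strongly faithful. There is a test that always decides \eqref{eq:test} correctly and has expected query complexity
\[
\cO\big((k+\beta/\log\beta)\,n\log n\big).
\]
\end{thm}

For example, a $3$-connected planar graph has $\beta=2$, since it has no $K_{3,3}$ minor. On such graphs the cost is $\cO(kn\log n)$ whatever the degrees. Under $H_0$, both tests also return $K$.

\subsection*{Notation}
We write $\Sigma_{A,B}$ for the submatrix with rows $A$ and columns $B$, and $e_v$ for a standard basis vector. The neighborhood $N(A)$ consists of the vertices outside $A$ with a neighbor in $A$. We put $N[A]=A\cup N(A)$ and $N^2[A]=N[N[A]]$. Throughout, $n\ge3$, $\epsilon\in(0,1)$ and
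\[
p=15k+1.
\]

Section~\ref{sec:prelim} collects facts about separation and faithfulness. Section~\ref{sec:strong} treats the simpler, strongly faithful case and proves the lower bounds. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:ng} comments on other distributions.

\section{Separation, faithfulness and components}\label{sec:prelim}

\subsection{Separation in graphs}
A set $S$ \emph{separates} $A$ from $B$ if it meets every path from $A$ to $B$. In particular, it then contains $A\cap B$. Put
\[
\Sigma^{(S)}=\Sigma-\Sigma_{V,S}\Sigma_{S,S}^{-1}\Sigma_{S,V}.
\]
This matrix vanishes in the rows and columns of $S$, and its remaining block is the inverse of $K_{V\setminus S,V\setminus S}$. Hence $\Sigma^{(S)}_{ij}=0$ unless $i,j$ lie in one component of $G\setminus S$. Thus
\begin{equation}\label{eq:markov}
\Sigma_{A,B}=\Sigma_{A,S}\Sigma_{S,S}^{-1}\Sigma_{S,B}\qquad\text{whenever $S$ separates $A$ from $B$.}
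\end{equation}

Dvo\v r\'ak and Norin \cite{DN} proved that $\tw(G)\le15k$ if every subgraph of $G$ can be cut, by deleting at most $k$ vertices, into two possibly empty parts that each hold at most two thirds of its vertices. Subgraphs on at most $k+1$ vertices can always be cut in this way. So $H_0$ implies $\tw(G)<p$.

It is therefore enough to find an algorithm that either returns $K$ or \emph{breaks}, and that breaks only if $\tw(G)\ge p$. After a break we reject $H_0$. Otherwise we know $G$ and decide \eqref{eq:test} without further queries. This is the familiar reduction of testing to learning. The work lies in making the learner reliable when $H_0$ is false.

We use two standard facts about tree decompositions.

\begin{lem}\label{lem:tw}
Suppose $\tw(G)<p$.
\begin{enumerate}
\item[(a)] For nonnegative vertex weights $w$ and an integer $h\ge2$, there is a set $Z$ with $|Z|\le p(h-1)$ such that each component of $G\setminus Z$ has weight at most $w(V)/h$.
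\item[(b)] Each nonempty $Y\subseteq V$ lies in a set $Z$ with $|Z|\le2p|Y|$ such that each component $Q$ of $G\setminus Z$ has $|N(Q)|\le2p$.
\end{enumerate}
\end{lem}
\begin{proof}
Root a tree decomposition whose bags have size at most $p$. For (a), choose a lowest node whose subtree holds undiscarded vertices of total weight more than $w(V)/h$. Add its bag to $Z$, discard all vertices in the subtree, and repeat while possible. There are at most $h-1$ steps. A component of $G\setminus Z$ is either never discarded, or is discarded all at once from the subtree of one child of a chosen node. In both cases its weight is at most $w(V)/h$.

For (b), mark one bag for each vertex of $Y$ and close the marked set under least common ancestors. This marks at most $2|Y|$ nodes, and each component of the rest of the tree is adjacent to at most two of them. Let $Z$ be the union of the marked bags.
\end{proof}

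\subsection{Faithfulness and finding components}
The following notions are those of \cite{DLZ}.

\begin{defn}
The matrix $\Sigma$ is \emph{$\tau$-faithful} if $\Sigma^{(S)}_{ij}\ne0$ whenever $|S|\le\tau$ and $i,j$ lie in one component of $G\setminus S$. It is \emph{$\tau$-strongly faithful} if, whenever $\rk\Sigma_{A,B}\le\tau$, some set of size $\rk\Sigma_{A,B}$ separates $A$ from $B$. We omit $\tau$ if the condition holds for all $\tau$.
\end{defn}

The second condition implies the first, and the converse fails in simple models. Let $K$ be the identity plus the Laplacian of $G$. The principal submatrix of $K$ on any connected set has an entrywise positive inverse, so $\Sigma$ is faithful. Yet for the cycle $1234$, symmetry makes all entries of $\Sigma_{\{1,3\},\{2,4\}}$ equal. Its rank is one, and there is no cut vertex.

The next lemma refines the component search of \cite{DLZ} by first sorting the vertices according to the neighborhoods of their components.

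\begin{lem}\label{lem:comp}
Let $U$ be a union of components of $G\setminus T$. Suppose $\Sigma$ is $|T|$-faithful and $\Sigma_{T,T\cup U}$ is known. Then one can find all components $D\subseteq U$ and their neighborhoods. The queries can be charged to vertices so that each $v\in D$ pays at most $\beta$, and at most $|U|/|D|$ in expectation.
\end{lem}
\begin{proof}
For $v\in D$ and $t\in T$, the $t$-th coordinate of $\Sigma_{T,T}^{-1}\Sigma_{T,v}$ is $\Sigma^{(T\setminus t)}_{tv}/\Sigma^{(T\setminus t)}_{tt}$. By faithfulness it is nonzero exactly when $t\in N(D)$. So we can group the vertices by $N(D)$ at no cost, and each group contains at most $\beta$ components.

Within a group, pick a uniformly random unassigned vertex $u$ and compute $\Sigma^{(T)}_{uv}$ for each unassigned $v$, charging one query to $v$. This reveals the component of $u$. Repeat until the group is exhausted. A vertex of $D$ takes part in at most $\beta$ rounds, and each is its last with probability at least $|D|/|U|$.
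\end{proof}

\section{Testing under strong faithfulness}\label{sec:strong}

In this section the algorithms assume that $\Sigma$ is $8p$-strongly faithful. Marginal descent in \cite{DLZ} assumes this only to order $k$, but needs a good run. Conditional descent assumes it to all orders.

\subsection{Finding part of a balanced separator}
A run of marginal descent goes wrong when a separator leaves the current component. We will see that the part inside the component is all one needs. We find that part with the rank test of \cite[Lemma 3]{LTVZ}.

\begin{lem}\label{lem:split}
Let $C\subseteq V$ and let $w$ be a nonnegative weight function with support $Y$. There is a procedure $\mathtt{Split}(C,w)$ that reads $\Sigma_{Y,Y}$ and $\cO(|C|(|Y|+p))$ further entries, and breaks only if $\tw(G)\ge p$. If it does not break, it returns $S\cap C$ for some set $S$ such that $|S|\le p$ and each component of $G\setminus S$ has weight at most $\frac23w(V)$.
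\end{lem}
\begin{proof}
Search for sets $A,B$ with
\[
A\cup B=Y,\qquad w(A\setminus B),\,w(B\setminus A)\le\tfrac23w(V),\qquad \rho:=\rk\Sigma_{A,B}\le p,
\]
and break if there are none. Such sets exist if $\tw(G)<p$. Indeed, take $Z$ from Lemma~\ref{lem:tw}(a) with $h=2$ and group the components of $G\setminus Z$ into two classes of weight at most $\frac23w(V)$. Add $Z$ to each class, intersect with $Y$, and apply \eqref{eq:markov}.

Start with $S'=\emptyset$ and scan the vertices $v\in C$. Add $v$ to $S'$ if
\[
\rk\Sigma_{A\cup S'\cup v,\,B\cup S'\cup v}=\rho.
\]
Return the final $S'$. By strong faithfulness, some set $S$ of size $\rho$ separates $A\cup S'$ from $B\cup S'$, and it contains $S'$. By \eqref{eq:markov}, every $v\in S\cap C$ was accepted when it was scanned. So $S'=S\cap C$. Each component of $G\setminus S$ misses $A$ or misses $B$, which gives the weight bound.
\end{proof}

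Feige and Mahdian \cite{FM} showed that, in any graph, the components of all the graphs $G\setminus S$ with $|S|\le p$ form a family of VC dimension $\cO(p)$. The expected maximal deviation of an $m$-point empirical measure over this family is therefore $\cO(\sqrt{p/m})$ \cite{DL}. We fix $m=\cO(p)$ so that the deviation is at most $1/12$ with probability at least $1/2$.

\subsection{Descending into the components}
As in the tree decomposition algorithms of Robertson and Seymour \cite{RS} and Reed \cite{Reed}, we split both a component and its boundary. The procedure $\mathtt{Descend}(C)$ receives a connected set $C$ for which $N(C)$ and $\Sigma_{N(C),N(C)}$ are known.
\begin{enumerate}
\item[(S1)] Let $S_1'=\mathtt{Split}(C,w_1)$, where $w_1$ is the indicator of $N(C)$.
\item[(S2)] Let $S_2'=\mathtt{Split}(C,w_2)$, where $w_2$ is the empirical measure of $m$ independent uniform vertices of $C$.
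\item[(S3)] Put $T=N(C)\cup S_1'\cup S_2'$ and query $\Sigma_{T,C}$. Find the components $D\subseteq C$ of $G\setminus T$ by Lemma~\ref{lem:comp}, and run $\mathtt{Descend}(D)$ on each.
\end{enumerate}

\begin{thm}\label{th:strong}
Let $G$ be connected and let $\Sigma$ be $(120k+8)$-strongly faithful. Then $\mathtt{Descend}(V)$ halts almost surely, and it either determines $K$ or certifies that $\sn(G)>k$. In particular, it decides \eqref{eq:test} without error. Its expected query complexity is
\[
\cO\big((k+\beta/\log\beta)\,n\log n\big),
\]
and with probability at least $1-\epsilon$ it makes $\cO((k+\beta)\,n\log(n/\epsilon))$ queries. It need not know $\beta$ or $\Delta$.
\end{thm}
\begin{proof}
We first check by induction that $|N(C)|\le6p$ in every call. Then $|T|\le8p$, so Lemma~\ref{lem:comp} applies. Write $S_i'=S_i\cap C$ as in Lemma~\ref{lem:split}. A component $D$ in (S3) avoids $S_1$, so it lies in one component $Q$ of $G\setminus S_1$. Hence
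\[
N(D)\subseteq S_1\cup S_2'\cup(N(C)\cap Q),\qquad |N(D)|\le p+p+\tfrac23\cdot6p=6p.
\]

\textbf{Query complexity.} The set $D$ also lies in one component of $G\setminus S_2$. By the choice of $m$, with conditional probability at least $1/2$ a call either breaks or has $|D|\le\frac34|C|$ for all its components. Let $t_v$ count the calls with $v\in C$. Comparison with fair coin tosses gives $\mathbb Et_v=\cO(\log n)$. With a union bound it also gives $\max_vt_v=\cO(\log(n/\epsilon))$ with probability at least $1-\epsilon$.

A call costs $\cO(p|C|)$ queries plus the charges of Lemma~\ref{lem:comp}. This proves the second bound. Given $T$, the expected charge to $v\in D$ is at most
\[
\min\Big\{\beta,\frac{|C|}{|D|}\Big\}\le1+\frac{\beta}{\log\beta}\log\frac{|C|}{|D|},
\]
by convexity of the exponential function. Over the calls containing $v$, these logarithms sum to at most $\log n$. This proves the first bound.

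\textbf{Correctness.} A break implies $\tw(G)\ge p$. Suppose there is none. We show from the leaves upwards that the queried entries determine $\Sigma$ on $N[C]\times N[C]$. The set $N[C]$ is the union of $T$ and the components $D$. We know $\Sigma_{T,T}$ and, by induction, $\Sigma_{N[D],N[D]}$. Formula \eqref{eq:markov} with $S=N(D)$ first gives each $\Sigma_{D,T}$, and then gives $\Sigma_{D,D'}$ for $D'\ne D$. At the root we obtain all of $\Sigma$, and hence $K$.
\end{proof}

\subsection{Lower bounds}
Part (a) below extends the star example of \cite{LTVZ,DLZ}. For $k\le\Delta/4$, it shows that Theorem~\ref{th:strong} is optimal in terms of $n$ and $\Delta$ up to a factor $\cO(\log n)$. The factor is constant if also $\Delta=n^{\Omega(1)}$ and $k\le\Delta/\log\Delta$.

\begin{prop}\label{prop:lower}
Let $b\ge\max\{k,2\}$ and $n=\ell(k+b)$ with $\ell\ge2$. Consider tests of \eqref{eq:test} with error probability at most $1/3$ on connected graphs of maximum degree at most $4b$. Their worst-case expected query complexity is
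\begin{enumerate}
\item[(a)] $\Omega(nb)$ over strongly faithful inputs;
\item[(b)] $\Omega(n^2)$ over $0$-faithful inputs.
\end{enumerate}
\end{prop}
\begin{proof}
Build $G_0$ from $\ell$ blocks. Block $i$ is a $k$-clique $S_i$ completely joined to an independent set $I_i$ of size $b$. Choose $s_i\in S_i$ and add the path $s_1\cdots s_\ell$.

We claim that $\sn(G_0)\le k$. Given $W$ with $|W|\ge k+2$, choose $i$ so that the blocks before $i$ hold at most half of $W$, and so do the blocks after $i$. The set $W\setminus S_i$ consists of these two parts and some singletons, with no edges between them. If at least two of these pieces are nonempty, they can be grouped into two nonempty sides of size at most $\frac23|W|$. Otherwise $W\setminus S_i$, which has at least two vertices, avoids block $i$ and has size at most $|W|/2$. Take it as one side, and take one vertex of $(W\cap S_i)\setminus s_i$ as the other.

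The model on $G_0$ is parametrized by the law of the clique variables, the regression coefficients of each $u\in I_i$ on $S_i$, and the residual variances. Adding an edge $uv$ inside $I_i$ adds one parameter, the covariance $t$ of the two residuals. It affects only $\Sigma_{uv}$, and the new edge creates a $(k+2)$-clique. Generic parameters give strongly faithful matrices in both models \cite[Theorem 2.15]{STD}. Fix a generic $\Sigma$ on $G_0$. Then there are $\Omega(nb)$ pairs $uv$ such that changing only $\Sigma_{uv}=\Sigma_{vu}$ yields a strongly faithful input satisfying $H_1$. On input $\Sigma$, the test must query each of them with probability at least $1/3$. This proves (a).

For (b), take $u\in I_i$ and $v\in I_j$ with $i\ne j$, and add a small $t\ne0$ to $\Sigma_{uv}$ and $\Sigma_{vu}$. All entries stay nonzero. By the Woodbury identity, the inverse becomes
\[
K-K_{V,\{u,v\}}\begin{pmatrix}K_{uu}&1/t\\1/t&K_{vv}\end{pmatrix}^{-1}K_{\{u,v\},V}.
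\]
Its graph is $G_0$ with $N[u]\cup N[v]$ made into a clique of size $2k+2$, and its degrees are at most $4b$. There are $\Omega(n^2)$ such pairs, and we conclude as before.
\end{proof}

\section{Testing under ordinary faithfulness}\label{sec:main}

From now on $\Delta\ge2$ is a known bound on the degrees, and $\Sigma$ is only $\Delta$-faithful. Since $G$ is connected, $\Sigma$ has no zero entry.

A submatrix of small rank no longer points to a separator, so we do not search for separators. Instead, for $W,B\subseteq V$ we consider the \emph{flat}
\[
F_W(B)=\{u\in V:\ \Sigma_{W,u}\text{ lies in the column span of }\Sigma_{W,B}\}.
\]
Section~\ref{sec:column} shows that a column of $K$ can be found and certified inside an intersection of flats. Section~\ref{sec:refine} shows how to choose $W$ so that flats of low rank are small. Section~\ref{sec:batch} uses these flats to locate many objects at once.

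This resembles the overlapping Voronoi cells used for distance queries by Kannan, Mathieu and Zhou \cite{KMZ}. As in the recursive version of Buraczewski and Gawrychowski \cite{BG}, the vertices needed to refine a cell may lie outside it. We find them by applying the whole algorithm to a much smaller batch of search problems.

We use the parameters
\begin{gather*}
P=p\Delta\log(n/\epsilon),\qquad \xi=\epsilon/n^2,\qquad r=2p(\Delta+1)^2,\qquad h=4(r+1)^2,\\
\kappa=16ph(r+1),\qquad\theta=\frac1{2ph(\Delta+1)}.
\end{gather*}
An integer $L\ge2$ and a real number $\Lambda\ge2$ are chosen at the end. Besides breaking, the algorithm may \emph{fail}. It then abandons its work and reads all of $\Sigma$.

\subsection{Finding one column of the inverse}\label{sec:column}
We begin with a form of the halving algorithm \cite{Lit}.

\begin{lem}\label{lem:column}
Let $v\in U\subseteq Y\subseteq V$. There is a procedure $\mathtt{Column}(v,U,Y)$ that makes $P^{\cO(1)}|Y|$ queries and returns either nothing or a vector $\alpha$ with
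\begin{equation}\label{eq:alpha}
\alpha_v=1,\quad\supp\alpha\subseteq U,\quad|\supp\alpha|\le\Delta+1,\quad(\Sigma\alpha)_y=0\ \text{ for }y\in Y\setminus v.
\end{equation}
If $N^2[v]\subseteq U$, it returns a vector with probability at least $1-\xi$.
\end{lem}
\begin{proof}
Maintain a set $I\subseteq Y\setminus v$, initially empty, with $\Sigma_{I,U}$ known. Call $\alpha$ \emph{feasible} if $\alpha_v=1$, $\supp\alpha\subseteq U$ and $(\Sigma\alpha)_I=0$. The \emph{candidates} are the feasible vectors of least support size. Return nothing if there are none or if this size exceeds $\Delta+1$. Distinct candidates have distinct supports, since otherwise an affine combination would have smaller support. So there are at most $n^\Delta$ candidates.

Say that $y\ne v$ \emph{refutes} $\alpha$ if $(\Sigma\alpha)_y\ne0$. In each round, draw $m'$ candidates independently and uniformly, and query $\Sigma_{Y,\supp\alpha}$ for each. If one satisfies \eqref{eq:alpha}, return it. Otherwise add to $I$ a vertex of $Y\setminus v$ that refutes the most draws. Give up after $(\Delta+1)\lceil2\Delta^3\log n+1\rceil$ rounds.

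Suppose $N^2[v]\subseteq U$. The vector $\alpha^*=Ke_v/K_{vv}$ has support $N[v]$ and is always feasible. Let $\alpha$ be a candidate that no vertex of $N^2[v]\setminus v$ refutes. For $x\in N[v]$ we have
\[
\alpha_x=\sum_{y\in N[x]}K_{xy}(\Sigma\alpha)_y=K_{xv}(\Sigma\alpha)_v.
\]
So $\alpha$ agrees with $\alpha^*$ on $N[v]$, and minimality of its support forces $\alpha=\alpha^*$.

As $|N^2[v]\setminus v|\le\Delta^2$, the vertex added in an unsuccessful round refutes at least a fraction $1/\Delta^2$ of the draws. By Hoeffding's inequality and a union bound over vertices and rounds, a suitable $m'=P^{\cO(1)}$ ensures that, with probability at least $1-\xi$, each added vertex refutes at least a fraction $1/(2\Delta^2)$ of all current candidates. The least support size never decreases, and no new candidates appear while it stays fixed. It therefore increases within every $\lceil2\Delta^3\log n+1\rceil$ unsuccessful rounds. Since it stays between $1$ and $\Delta+1$, some round succeeds.
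\end{proof}

The procedure checks only the rows in $Y$. Faithfulness turns this into a check of all rows.

\begin{lem}\label{lem:cert}
Let $U=\bigcap_{j<d}F_{W_j}(B_j)$, with $U=V$ if $d=0$, and let $Y=U\cup\bigcup_{j<d}W_j$. If $\alpha$ satisfies \eqref{eq:alpha}, then $Ke_v=\alpha/(\Sigma\alpha)_v$.
\end{lem}
\begin{proof}
Put $S=\supp\alpha\setminus v$. Since $\Sigma\alpha$ vanishes on $S$ and $\alpha_v=1$, we have $\Sigma\alpha=\Sigma^{(S)}e_v$. By $\Delta$-faithfulness, the support of this vector is the component $Q$ of $v$ in $G\setminus S$. Hence $Q\cap Y=\{v\}$.

Suppose $y\in Q\setminus v$. A path from $y$ that avoids $S\cup v$ stays in $Q\setminus v$, so $S\cup v$ separates $y$ from each $W_j$. By \eqref{eq:markov} and the inclusion $S\cup v\subseteq U$,
\[
y\in F_{W_j}(S\cup v)\subseteq F_{W_j}(B_j)\qquad\text{for all }j<d.
\]
So $y\in U\subseteq Y$, a contradiction. Thus $\Sigma\alpha$ is a nonzero multiple of $e_v$.
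\end{proof}

\subsection{Making the flats small}\label{sec:refine}
Fix an integer $q=P^{\cO(1)}$ such that
\begin{equation}\label{eq:q}
n\exp(-8q/\kappa^2)+n\exp\Big(-2\Big\lfloor\frac q{r+1}\Big\rfloor\Big(\frac\theta{4p}\Big)^2\Big)\le\xi.
\end{equation}
Given $W$, a vertex $y$ \emph{raises} a list $I$ of vertices if $\rk\Sigma_{W\cup y,I}>\rk\Sigma_{W,I}$. A vertex that raises a sublist also raises the whole list.

\begin{defn}
A \emph{witness request} is a pair $(W,X)$, where $X$ is a list of $q$ vertices, none occurring more than $4q/\kappa$ times, and $\Sigma_{W,X}$ is known and has rank at most $r$. The \emph{score} of a vertex $y$ is the fraction of the $\binom q{r+1}$ sublists of length $r+1$ that it raises. We call $y$ a \emph{strong witness} if its score is at least $\theta$, and a \emph{weak witness} if its score is at least $\theta/(2p)$. Any weak witness is an \emph{answer} to the request.
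\end{defn}

The score of $y$ can be computed from the entries $\Sigma_{y,X}$.

\begin{lem}\label{lem:witness}
If $\tw(G)<p$, every witness request has a strong witness.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:tw}(a), there is a set $Z$ with $|Z|\le ph$ such that each component of $G\setminus Z$ holds at most $q/h$ entries of $X$. A random sublist of length $r+1$ meets $Z$ with probability at most $4(r+1)ph/\kappa=1/4$. It has two entries in one component with probability at most $\binom{r+1}2/h\le1/8$. So at least half of the sublists $I$ have their entries in $r+1$ distinct components.

We claim that $\Sigma_{N[Z],I}$ has rank $r+1$ for each such $I$. Otherwise some nonzero $\alpha$ supported on $I$ has $f=\Sigma\alpha$ equal to zero on $N[Z]$. Choose $u$ with $\alpha_u\ne0$ and let $Q$ be its component. Let $g$ equal $f$ on $Q$ and zero elsewhere. For $x\in Q$ we have $(Kg)_x=(Kf)_x=\alpha_x$, because $f$ vanishes on $Z$. For $x\notin Q$ we have $(Kg)_x=0$, because any neighbor of $x$ in $Q$ belongs to $N[Z]$. Thus $Kg=\alpha_ue_u$, and $\Sigma e_u=g/\alpha_u$ vanishes outside $Q$. This is impossible, since $\Sigma$ has no zero entry.

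As $\rk\Sigma_{W,I}\le r$, each such $I$ is raised by a vertex of $N[Z]$. There are at most $ph(\Delta+1)$ of these vertices, so one has score at least $\theta$.
\end{proof}

Let $\nu$ be a nonnegative weight function on a set $A\subseteq V$ with
\begin{equation}\label{eq:nu}
\nu(A)\le q+1,\qquad\max_{x\in A}\nu(x)\le\frac2{\kappa L}.
\end{equation}
Put $g_0=\lceil8p/\theta\rceil$ and $M=4g_0(r+1)(q+1)L$. The procedure $\mathtt{Refine}(\nu)$ starts with $W=\emptyset$ and repeats the following steps.
\begin{enumerate}
\item[(R1)] Look for $F\subseteq A$ with $\rk\Sigma_{W,F}\le r$ and $\nu(F)>1/L$. If there is none, return $W$.
\item[(R2)] Draw a list $X$ of $q$ independent vertices of $F$, with probabilities proportional to $\nu$. Fail if some vertex occurs more than $4q/\kappa$ times.
\item[(R3)] Obtain an answer $y$ to $(W,X)$, add it to $W$, and query $\Sigma_{y,A}$. Fail if $|W|=M$.
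\end{enumerate}
The answers in (R3) will come from Section~\ref{sec:batch}. For the current $W$ and $F$, let $\pi(y)$ be the probability that $y$ raises a list of $r+1$ independent draws as in (R2). Call $X$ \emph{bad} if it causes failure in (R2), or if some weak witness $y$ has $\pi(y)<\theta/(4p)$.

\begin{lem}\label{lem:refine}
Each list $X$ is bad with conditional probability at most $\xi$. If no list is bad, neither (R2) nor (R3) declares failure, whichever answers are supplied.
\end{lem}
\begin{proof}
A draw in (R2) equals any given vertex with probability at most $2/\kappa$. The score of $y$ is a $U$-statistic of order $r+1$ with mean $\pi(y)$. The first claim follows from \eqref{eq:q} and Hoeffding's inequalities for sums and for $U$-statistics \cite{Hoe}.

For the second, define $\Phi(W)=\mathbb E\rk\Sigma_{W,T}$, where $T$ is a list of $M/2$ independent draws from $\nu/\nu(A)$. This list is used only in the analysis. Consider an iteration whose list $X$ is not bad. The number of entries of $T$ in $F$ is binomial with mean at least $2g_0(r+1)\ge16$. By Chebyshev's inequality, it is at least $g_0(r+1)$ with probability at least $3/4$. In that case these entries contain $g_0$ independent lists of length $r+1$, each distributed as in the definition of $\pi$. The answer $y$ raises none of them with probability at most $(1-\theta/(4p))^{g_0}\le e^{-2}$.

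So $y$ raises $T$ with probability more than $1/2$, and $\Phi$ increases by more than $1/2$. Since $0\le\Phi\le M/2$, fewer than $M$ vertices are added.
\end{proof}

\subsection{Descending into flats}\label{sec:batch}
A \emph{column request} is a vertex $v$, and its answer is $Ke_v$. Its only \emph{anchor} is $v$, and it is \emph{solvable in $U$} if $N^2[v]\subseteq U$. The anchors of a witness request $(W',X)$ are the vertices of $X$, and it is solvable in $U$ if $U$ contains a strong witness. A \emph{batch} is a collection of $R\le n$ requests of one kind. The column requests in a batch are distinct.

We distribute a batch over a tree. A node at depth $j$ is a pair $(U,\cR)$, consisting of a vertex set and some of the requests, with
\begin{equation}\label{eq:sizes}
|U|\le n_j:=n/L^j,\qquad|\cR|\le R_j:=R/L^j.
\end{equation}
The root consists of $V$ and the whole batch. A node will be split only if $R_j\ge\kappa L$, and we now describe how.

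Let $a(x)$ count the requests in $\cR$ that have $x$ as an anchor. Let $A$ consist of $U$ and all these anchors, and put
\[
H=\Big\{x:\ a(x)>\frac{R_j}{\kappa L}\Big\},\qquad
\nu(x)=\frac{\mathbf 1\{x\in U\}}{n_j}+\frac{a(x)\mathbf 1\{x\notin H\}}{R_j}.
\]
Then $|H|\le q\kappa L$, and $H=\emptyset$ for column requests. Also \eqref{eq:nu} holds. Let $W$ be the output of $\mathtt{Refine}(\nu)$, and put
\[
J=2p(M+q\kappa L+1)(2p\Delta+1).
\]

\begin{defn}
A \emph{plan} consists of a set $E\subseteq U$ with $|E|\le J$, and $J$ flats $F_W(B)$, not necessarily distinct, with $B\subseteq A$ and $|B|\le r$. Each of its flats $F$ defines a child. The child has vertex set $U\cap F$ and receives the requests of $\cR$ with an anchor in $F\setminus H$. The plan \emph{preserves} a request if at least one of the following holds:
\begin{enumerate}
\item[(i)] the request is not solvable in $U$;
\item[(ii)] it is a witness request and $E$ contains a weak witness;
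\item[(iii)] some child receives it, and it is solvable in that child's vertex set.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:plan}
The children defined by any plan satisfy \eqref{eq:sizes} at depth $j+1$. If $\tw(G)<p$, some plan preserves every request in $\cR$.
\end{lem}
\begin{proof}
By (R1), each flat $F$ of a plan has $\nu(F\cap A)\le1/L$. This gives both size bounds.

Now suppose $\tw(G)<p$. Lemma~\ref{lem:tw}(b) gives a nonempty $Z\supseteq W\cup H$ with $|Z|\le2p(M+q\kappa L+1)$ such that all components $Q$ of $G\setminus Z$ have $|N(Q)|\le2p$. As $G$ is connected, there are at most $\Delta|Z|$ components.

By \eqref{eq:markov}, the columns of $\Sigma_{W,Q}$ are spanned by those of $\Sigma_{W,N(Q)}$. Since $N^2[Q]=Q\cup N[N(Q)]$, we get $\rk\Sigma_{W,N^2[Q]}\le2p(\Delta+1)\le r$. For $z\in Z$ we have $|N^2[z]|\le\Delta^2+1\le r$. So each of the sets $N^2[Q]\cap A$ and $N^2[z]\cap A$ lies in a flat spanned by at most $r$ of its elements. Take these flats, of which there are at most $(\Delta+1)|Z|\le J$, and repeat some if necessary. They preserve every column request.

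Again by \eqref{eq:markov}, $\Sigma_{Q\cap U,V\setminus Q}$ has rank at most $2p$. Let $E_Q\subseteq Q\cap U$ index a basis of its rows, and put $E=(Z\cap U)\cup\bigcup_QE_Q$. Then $|E|\le(2p\Delta+1)|Z|\le J$.

Consider a witness request $(W',X)$ with a strong witness $y\in U$. If $y\in Z$, then (ii) holds. Otherwise $y$ lies in a component $Q$. If $Q$ contains an anchor, that anchor is outside $H$, and the flat chosen for $Q$ gives (iii). If $Q$ contains no anchor, the row $\Sigma_{y,X}$ is a linear combination of the rows $\Sigma_{e,X}$ with $e\in E_Q$. Every sublist raised by $y$ is then raised by some $e\in E_Q$. So one of these vertices has score at least $\theta/(2p)$, and (ii) holds.
\end{proof}

It is too expensive to check a plan on all requests, so we check it on a sample. Put
\[
\gamma=\frac JL,\qquad d_0=\Big\lceil\frac{\log n}{\log L}\Big\rceil,\qquad\delta=\frac1{4\gamma^{d_0}},\qquad
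s=\Big\lceil\frac1\delta\log\frac{2(n+1)^{J(r+1)}}\xi\Big\rceil.
\]
Note that $2\le\gamma\le P^{\cO(1)}$ and $M\le J\le s\le P^{\cO(d_0)}L$.

The procedure $\mathtt{Batch}$ makes passes until every request is answered. In a pass, the batch consists of the $R$ requests still unanswered. Let $d$ be the largest nonnegative integer with
\begin{equation}\label{eq:d}
\Delta sJ^d\le R/\Lambda,
\end{equation}
or $d=0$ if there is none. For $j=0,\dots,d-1$, perform (B1)--(B3) at all nodes of depth $j$ that have requests. Then perform (B4).
\begin{enumerate}
\item[(B1)] Run $\mathtt{Refine}$ at these nodes in parallel. In each iteration, collect their witness requests into one batch and answer it by a recursive call of $\mathtt{Batch}$.
\item[(B2)] At each node, draw $s$ of its requests independently and uniformly. For a sampled witness request $(W',X)$, query $\Sigma_{U,X}$. For sampled column requests $v$, find $N^2[v]$ by two recursive calls, one for the sampled vertices of all nodes and one for their neighbors.
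\item[(B3)] At each node, choose a plan that preserves all sampled requests, and break if there is none. Query $\Sigma_{E,A}$, record the answers found in $E$, and create the children.
\item[(B4)] At each node of depth $d$, treat every request directly. For a witness request, query $\Sigma_{U,X}$ and record any answer found. For a column request, run $\mathtt{Column}(v,U,Y)$, where $Y$ is the union of $U$ and the sets $W$ of the node's ancestors. If it returns $\alpha$, record the answer $\alpha/(\Sigma\alpha)_v$.
\end{enumerate}
There are two further rules. If the root examines a witness request in (B2) or (B4) and finds no strong witness in $V$, break. If the pass leaves more than $R/2$ requests unanswered, fail. A break or failure in any recursive call applies to the whole algorithm.

Each recursive call builds its own tree, starting from all of $V$. By \eqref{eq:d}, its batch has size at most $R/\Lambda$. The same inequality gives $d\le d_0$, and $R_j\ge J^d/L^j\ge J\ge\kappa L$ for $j<d$, as required for splitting. Finally, $\Sigma_{W,A}$ and the information from (B2) determine which plans preserve the sample, so (B3) can be carried out.

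\begin{thm}\label{th:main}
There is an absolute constant $c$ with the following property. Given $k\ge1$, $\Delta\ge2$ and $\epsilon\in(0,1)$, there is a randomized algorithm that, on every $\Delta$-faithful $\Sigma$ whose graph is connected and has maximum degree at most $\Delta$, either returns $K$ or certifies that $\sn(G)>k$. In particular, it decides \eqref{eq:test} without error. With probability at least $1-\epsilon$, its query complexity is at most
\begin{equation}\label{eq:bound}
n\exp\big(c\,(\log n)^{2/3}(\log P)^{1/3}\big),\qquad\text{where }P=(15k+1)\Delta\log(n/\epsilon).
\end{equation}
\end{thm}
\begin{proof}
If \eqref{eq:bound} is at least $n^2$, read the whole matrix. Taking $c\ge1$, we may thus assume $P<n$. Put
\[
L=\big\lceil\exp\big((\log n)^{1/3}(\log P)^{2/3}\big)\big\rceil,\qquad\Lambda=\exp\big((\log n)^{2/3}(\log P)^{1/3}\big),
\]
and run $\mathtt{Batch}$ on all $n$ column requests. We bound the cost incurred before any failure, then bound the probability of failure, and finally check correctness.

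\textbf{Query complexity.} Consider one pass, leaving out its recursive calls. A node at depth $j<d$ has $|A|\le(q+1)n_j$. It makes at most $(M+J)|A|+sqn_j\le P^{\cO(1)}sn_j$ queries. There are at most $J^j$ such nodes, so (B1)--(B3) cost at most $P^{\cO(d_0)}Ln$ in total.

At depth $d$ there are at most $J^dR_d=\gamma^dR$ pairs of a node and one of its requests. Each costs $P^{\cO(1)}(n/L^d+dM)$ queries. The choice of $d$ gives $R<\Delta sJ^{d+1}\Lambda$, so
\[
R/L^d<\gamma^d\Delta sJ\Lambda\le P^{\cO(d_0)}L^2\Lambda.
\]
Hence the whole pass costs at most $P^{\cO(d_0)}L^2\Lambda n$.

A call has at most $1+\log_2n$ passes, and each pass makes at most $d_0(M+2)$ recursive calls. So a call has at most $P^{\cO(1)}L$ direct subcalls. Batch sizes drop by a factor $\Lambda$, so the recursion has depth at most $\log n/\log\Lambda$. The total cost is at most
\[
\big(P^{\cO(1)}L\big)^{\log n/\log\Lambda}\cdot P^{\cO(d_0)}L^2\Lambda n.
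\]
We have $\log n/\log\Lambda=(\log n/\log P)^{1/3}$ and $d_0=\cO((\log n/\log P)^{2/3})$. This gives \eqref{eq:bound}.

Call each list drawn in (R2), each node's sample in (B2), and each run of $\mathtt{Column}$ an \emph{experiment}. The same count bounds the number of experiments by \eqref{eq:bound}, and hence by $n^2$.

\textbf{Probability of failure.} Bad lists were defined before Lemma~\ref{lem:refine}. A run of $\mathtt{Column}$ is bad if $N^2[v]\subseteq U$ and it returns nothing. A sample in (B2) is bad if some plan preserves all its members but does not preserve at least a fraction $1-\delta$ of the node's requests. At the root, it is also bad if more than $\delta R$ requests are not solvable in $V$ and none of them is sampled.

A node has at most $(n+1)^{J(r+1)}$ plans, and they are fixed before its sample is drawn. So the sample is bad with conditional probability at most $2(n+1)^{J(r+1)}e^{-\delta s}\le\xi$. Lemmas~\ref{lem:column} and~\ref{lem:refine} give the same bound for the other experiments. With probability at least $1-n^2\xi=1-\epsilon$, no experiment is bad.

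Assume this event. By Lemma~\ref{lem:refine}, $\mathtt{Refine}$ never declares failure. Consider a pass that reaches its end. At most $\delta R$ of its requests are not solvable in $V$, since otherwise the root would have caused a break. At depth $j<d$, at most $\delta J^jR_j=\delta\gamma^jR$ requests are left unpreserved by some node.

Every other request is solvable at the root and is preserved at each inner node that receives it. So it is either answered from a set $E$, or reaches a node of depth $d$ in which it is solvable and is answered there. The number left unanswered is at most
\[
\delta R+\delta R\sum_{j<d}\gamma^j\le2\delta\gamma^{d_0}R=R/2.
\]
Thus no pass declares failure. This argument does not assume $H_0$.

\textbf{Correctness.} A failure leads to reading $\Sigma$, which gives $K$. An answer to a witness request is recorded only after its score has been computed. The vertex set of a node is the intersection of the flats on its path from the root, and it contains the anchor of each of its column requests. So Lemma~\ref{lem:cert} shows that every recorded column of $K$ is correct, whatever the random choices. In particular, the sets $N^2[v]$ in (B2) are correct. By Lemmas~\ref{lem:witness} and~\ref{lem:plan}, a break then implies $\tw(G)\ge p$, and hence $\sn(G)>k$. If the algorithm neither breaks nor fails, it returns all columns of $K$.
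\end{proof}

We do not know whether the factor multiplying $n$ in \eqref{eq:bound} can be reduced to a polynomial in $k$, $\Delta$ and $\log(n/\epsilon)$.

\section{The non-Gaussian case}\label{sec:ng}

The proofs use only algebraic properties of $\Sigma$. Both theorems therefore hold for the partial correlation graph of any random vector whose covariance matrix satisfies their hypotheses. They also apply to nonparanormal models by the reduction described in \cite[Section 5]{DLZ}, in which one Kendall coefficient gives one entry of the latent Gaussian correlation matrix.

\end{document}
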